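# A Trichotomy for Sampling with Inexact Scores: Polynomial, Exponential, or Impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify tail assumptions on the error of a score oracle by the number of queries needed to sample a log-smooth, log-Sobolev target with vanishing total variation bias. There are three regimes, and we locate both boundaries exactly. Between the tractable assumptions of [YW26] and the impossible ones of [GTYZ26] lies a range where the oracle determines the target, but every algorithm needs exponentially many queries in the dimension.

## 1 Introduction

An inexact oracle can fail an algorithm in two ways: it can leave the answer undetermined, or make it expensive to find. Gu, Tian, Yang and Zhu [GTYZ26] exhibited the first failure in sampling. We study both.

**Problem 1.** An algorithm queries $s:\mathbb R^d\to\mathbb R^d$, and is promised that $\mathbb E_\pi\Phi(\|s-\nabla\log\pi\|)\le\varepsilon$. For which $\Phi$ can it sample $\pi$ with a bias that vanishes as $\varepsilon\to0$, and how many queries does this take?

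We consider log-smooth targets satisfying a log-Sobolev inequality (LSI) with constant $1$. For $\Phi(t)=e^{rt^2}-1$, the Langevin diffusion succeeds when $r\ge1$, and its discretization when $r\ge9$ [YW26]. No algorithm succeeds when $r<\frac1{18}$ [GTYZ26]. We answer Problem 1 for every $\Phi$ of regular growth.

**Theorem 1** (Informal, see Theorem 2). *The query complexity of Problem 1 is as follows.*

| Growth of $\Phi(t)$ as $t\to\infty$ | Queries |
|---|---|
| $\Omega\big(e^{t^2/2}/(t\log t)\big)$ | polynomial |
| $o\big(e^{t^2/2}/(t\log t)\big)$, but at least $e^{t^2/2-O(t)}$ | $e^{\widetilde\Theta(d)}$ |
| $e^{t^2/2-\omega(t)}$ | no algorithm exists |

Our main hard instance is a thickened random graph whose vertices have hidden heights. The target prefers low vertices, and the oracle omits the force that pushes downward. The graph still determines the heights, but an algorithm with few queries sees only a forest and cannot tell low vertices from high ones.

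Theorem 1 goes beyond [GTYZ26], and the Langevin-specific lower bound of [CCSW26], in two ways. First, it gives an exponential lower bound in a regime where no two well-separated targets share an oracle, so the two-point argument of [GTYZ26] cannot apply. Second, it replaces the constant-factor gap in $r$ by exact conditions on $\Phi$. Related query lower bounds concern exact scores [ZS26], unbiased stochastic gradients [CCDR26], and diffusion scores [XP26].

Our first boundary is related to exponential integrability. Under an LSI, $\mathbb Ee^{r\|\nabla f\|^2}<\infty$ with $r>\frac12$ implies $\mathbb Ee^f<\infty$ [BG99]. For the Gaussian measure, [IR20] showed that $e^{t^2/2}/(1+t)^c$ can replace $e^{rt^2}$ for $c=1$, but for no $c>1$. Our proofs also borrow three general ideas: hiding global structure behind tree-like local views [GR02, CCD+03], proving an LSI by separating scales [GOVW09], and IMS localization from spectral theory.

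**Preliminaries.** Let $s_\pi:=\nabla\log\pi$ and $\mathrm{Ent}(f^2):=\mathbb E[f^2\log(f^2/\mathbb Ef^2)]$. We say $\pi$ is *1-LSI* if $\mathrm{Ent}_\pi(f^2)\le2\mathbb E_\pi\|\nabla f\|^2$ for all $f$. We use the following standard facts [BGL14].

- Every 1-strongly log-concave measure is 1-LSI. The property is preserved by products and 1-Lipschitz maps.
- It implies the Poincaré inequality $\mathrm{Var}_\pi f\le\mathbb E_\pi\|\nabla f\|^2$, sub-Gaussian concentration of Lipschitz functions (Herbst), and $W_2^2(\rho,\pi)\le2\,\mathrm{KL}(\rho\|\pi)$.
- If $\mu\le C\mu'$, then $\mathrm{Ent}_\mu\le C\,\mathrm{Ent}_{\mu'}$ (Holley–Stroock).
- For all $f$ and $\xi$,
$$\mathbb E[f^2\xi]\le\mathrm{Ent}(f^2)+\mathbb E[f^2]\log\mathbb Ee^\xi.\tag{1}$$

We write $\mathrm{poly}(d,L)$ for $(2dL)^{O(1)}$ with an absolute exponent.

**Definition 1** (Gauge). A *gauge* is a continuous nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Its *deficit* is $\psi(t):=\frac{t^2}2-\log\Phi(t)$.

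The $L^p$ and MGF errors of [GTYZ26] correspond to the gauges $t^p$ and $e^{rt^\beta}-1$.

**Definition 2** (Query complexity). Let $L\ge1$. A *$(d,L,\varepsilon)$-instance* is a pair $(s,\pi)$ on $\mathbb R^d$ such that $\pi$ is 1-LSI, $\|\mathbb E_\pi x\|\le L$, both $s$ and $s_\pi$ are $L$-Lipschitz, and the error $\Delta:=s-s_\pi$ satisfies $\mathbb E_\pi\Phi(\|\Delta\|)\le\varepsilon$. Let $Q(d,L,\varepsilon,\delta)$ be the least worst-case number of queries to $s$ with which a randomized algorithm achieves $\mathsf{TV}(\mathrm{Law}(\text{output}),\pi)\le\delta$ on every instance.

**Lemma 1.** *Let $(s,\pi)$ be an instance with $\varepsilon\le\Phi(1)/4$. Then $\mathbb E_\pi\|x\|^4$, $\|s_\pi(0)\|$, $\|s(0)\|$ and $-\log\pi(0)$ are at most $\mathrm{poly}(d,L)$. If $\psi(t)\le O(t)$, then as $\varepsilon\to0$, at rates depending only on $\Phi$,*
$$\mathbb E_\pi\big[e^{\|\Delta\|^2/3}\mathbb I_{\|\Delta\|\ge1}\big]\to0,\qquad\mathbb E_\pi\|\Delta\|^2\to0.$$

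*Proof.* Poincaré gives $\mathbb E\|x\|^2\le d+L^2$ and $\mathrm{Var}\|x\|^2\le4\mathbb E\|x\|^2$. Since $\mathbb Es_\pi=0$, we have $\|s_\pi(0)\|\le L\,\mathbb E\|x\|$. The ball $B$ of radius $2\sqrt{d+L^2}$ has mass at least $\frac34$. So it contains a point where $\|\Delta\|\le1$, and a point where $\pi\ge1/(2\,\mathrm{vol}B)$. The Lipschitz bounds carry these estimates to the origin. For the last claims, note that for each $a>0$ we have $e^{t^2/3}\le C_a\Phi(t)$ on $[a,\infty)$. ∎

## 2 Lower Bounds

The main construction needs two lemmas. The first supplies its one-dimensional profile, and explains the threshold $t\log t$.

**Lemma 2.** *Suppose $\psi(t)-\log(t\log t)\to\infty$, and let $\varepsilon>0$, $\delta<1$. There are an integer $R$, a number $K\in(0,R)$, and $W\in C^1([0,R])$ such that the probability densities $\gamma\propto e^{-u^2/2}$ and $\nu\propto e^{W(u)-u^2/2}$ on $[0,R]$ satisfy*
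$$\mathbb E_\gamma\Phi(|W'|)<\varepsilon,\qquad\nu([K,R])-\gamma([K,R])>\delta.$$

*Proof.* Let $R\to\infty$ and $K:=(\log R)^{1/4}$. Take $W=0$ on $[0,K]$, and on $[K,R]$ take
$$W'(u)=u-\frac{b(u)}u,\qquad b(u):=\log\frac{\log R}{\log u}-1.$$
For large $R$ we have $|b(u)|\le u$. Hence, uniformly on $[K,R]$,
$$\Phi(W'(u))e^{-u^2/2}\le o(1)\frac{e^{-b(u)}}{u\log u}=\frac{o(1)}{u\log R},$$
which integrates to $o(1)$.

The function $\log u\cdot\log\frac{\log R}{\log u}$ is an antiderivative of $b(u)/u$, and it takes values in $[0,\frac1e\log R]$. So $e^{W-u^2/2}\ge e^{-K^2/2}R^{-1/e}$ on $[K,R]$. Its integral over $[K,R]$ therefore diverges, while its integral over $[0,K]$ is at most $2$. Thus $\nu([K,R])\to1$, whereas $\gamma([K,R])\to0$. Smoothing the jump of $W'$ over a short enough interval preserves both strict inequalities. ∎

The second lemma lets us approximate a test function without losing a constant factor in the LSI.

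**Lemma 3.** *On a probability space, let $\|r\|_*^2:=\sup\{\mathbb E[r^2\xi]:\xi\ge0,\ \mathbb Ee^\xi\le4\}$. For bounded $f,r$ and an absolute constant $C$,*
$$\mathrm{Ent}((f+r)^2)^{1/2}\le\mathrm{Ent}(f^2)^{1/2}+C\|r\|_*.$$

*Proof.* Let $f_t:=f+tr$, $\phi(t):=\mathrm{Ent}(f_t^2)$ and $G:=f_t^2/\mathbb Ef_t^2$. Then $\phi'(t)=2\mathbb E[rf_t\log G]$, read as $0$ if $f_t=0$. Comparing the two sides near $0$, $1$ and $\infty$ shows that
$$G\log^2G\le C^2(G\log G-G+1)\log(e+G).$$
Cauchy–Schwarz and $\mathbb E[e+G]\le4$ give $\phi'\le2C\sqrt\phi\,\|r\|_*$. Integrate over $[0,1]$. ∎

**Proposition 1.** *Suppose $\psi(t)-\log(t\log t)\to\infty$. For all $\varepsilon>0$ and $\delta<1$, there is $c>0$ such that $Q(d,d^{40},\varepsilon,\delta)\ge e^{cd}$ for all large $d$.*

*Proof.* Fix $K,R,W$ from Lemma 2. Asymptotics are as $d\to\infty$, with constants depending on these choices. Let $\eta=\eta_d\to0$ be any sequence with $\eta\ge1/\log d$, and set
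$$N:=\lfloor e^{\eta^2d/5}\rfloor,\qquad p:=N^{-1/2},\qquad h:=d^{-1},\qquad\tau:=d^{-2},\qquad\sigma:=d^{-6}.$$
We show that $Q>N^{1/6}$ for large $d$. This suffices: if $Q=e^{o(d)}$ along a subsequence, a slowly decaying $\eta$ would give a contradiction.

**Step 1: the graph.** Fix $N$ unit vectors with pairwise inner products in $[-\eta,\eta]$; normalized random sign vectors work. Scale them by $h/\sqrt2$ to get vertices $x_1,\dots,x_N$. Their pairwise distances are $(1+o(1))h$.

For $1\le j\le Rd$, let $\nu_j$ and $\gamma_j$ be the masses of $[(j-1)h,jh]$. Both are $\Theta(h)$. Put $\nu_0=\nu_{Rd+1}=0$, and define
$$q_j:=\frac{\nu_j+\nu_{j+1}}2\quad(0\le j\le Rd),\qquad k(j-1,j)=k(j,j-1):=\frac{\nu_j}{2q_{j-1}q_j},$$
with $k=0$ otherwise. Then $q$ is a probability vector, $k=O(d)$, and
$$\sum_ik(j,i)q_i=1\quad\text{for every }j.\tag{2}$$
Give the vertices independent *levels* $\ell_a\sim q$. Include each edge $ab$ independently with probability $pk(\ell_a,\ell_b)$. Let $E_j$ be the set of edges between levels $j-1$ and $j$.

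With probability $1-o(1)$, the following hold uniformly in $j$. Level $j$ has $(1+o(1))Nq_j$ vertices, and $E_j$ contains a $(1+o(1))\nu_j$ fraction of all edges. Moreover, for every function $F$ on the vertices,
$$\operatorname*{avg}_{ab\in E_j}(F(x_a)-F(x_b))^2=(1+o(1))\big[(\bar F_j-\bar F_{j-1})^2+\mathrm{Var}_{j-1}F+\mathrm{Var}_jF\big],\tag{3}$$
where $\bar F_j$ and $\mathrm{Var}_jF$ are the mean and variance over level $j$.

The counts follow from Chernoff bounds. For (3), we use the matrix Chernoff bound [Tro12]: a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\beta$, with expected sum $I$, is within $t\le1$ of $I$ except with probability $2ne^{-t^2/(3\beta)}$. The bracket in (3) is the average over the complete bipartite graph on the two levels. Normalize the edge Laplacians by the Laplacian of that graph. Its edges have effective resistance $O(d/N)$ and are kept with probability $\Theta(pd)$, so $\beta=O(N^{-1/2})$, which gives (3). Steps 2–4 assume these events.

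**Step 2: the target.** Let $\Gamma$ be the union of the edges, drawn as segments. The *height* of $y=(1-t)x_a+tx_b$ is $u(y):=h((1-t)\ell_a+t\ell_b)$. Define $\tilde u$ in the same way, with $t$ replaced by $\frac{t-\eta}{1-2\eta}$ clipped to $[0,1]$.

Let $\Pi(x)$ be a measurably chosen nearest point of $\Gamma$, and let $U_0:=W\circ\tilde u\circ\Pi$. Obtain $U$ by convolving $U_0$ twice with the uniform density on $B(0,\tau)$. The gradient of that density has total mass $d/\tau$. So $U=O(1)$, $\|\nabla U\|=O(d^3)$, and $\nabla U$ is $O(d^6)$-Lipschitz. We claim that for $y\in\Gamma$ and $\|x-y\|\le\tau$,
$$U(x)=W(u(y))+o(1),\qquad\|\nabla U(x)\|\le|W'(u(y))|+o(1).\tag{4}$$

Indeed, for $x\in B(y,4\tau)$ we have $\|\Pi(x)-y\|\le8\tau$. Any four vertices have Gram matrix $\frac{h^2}2(I+o(1))$, so the barycentric coordinates of $\Pi(x)$ and $y$ differ by $O(\tau/h)=o(\eta)$. If $y$ has a coordinate at least $1-\eta/2$, then $U_0$ is constant on $B(y,4\tau)$. Otherwise, on this ball $\Pi$ is the orthogonal projection onto the edge of $y$, so $U_0$ is $(|W'(u(y))|+o(1))$-Lipschitz there. In both cases $U_0=W(u(y))+o(1)$ on the ball, and (4) follows.

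Under $\mathbb P$, let $Y$ be a uniform point on a uniform edge, let $Z\sim\mathcal N(0,I)$ be independent, and let $X:=Y+\sigma Z$. Then $u(Y)$ has density $(1+o(1))\nu$. Let $\mathbb P^*\propto e^{-U(X)}\mathbb P$. Write $\pi_0$ and $\pi$ for the laws of $X$ under $\mathbb P$ and $\mathbb P^*$, so that $s_\pi=s_{\pi_0}-\nabla U$.

The event $\mathcal G:=\{\sigma\|Z\|\le\tau\}$ fails with $\mathbb P$-probability at most $e^{-d^8/4}$. By (4),
$$\frac{d\mathbb P^*}{d\mathbb P}=\Theta(1)\ \text{ everywhere},\qquad\frac{d\mathbb P^*}{d\mathbb P}=(1+o(1))\frac\gamma\nu(u(Y))\ \text{ on }\mathcal G.\tag{5}$$
In particular, $u(Y)$ has density $(1+o(1))\gamma$ under $\mathbb P^*$.

**Step 3: the LSI constant is at most $1+o(1)$.** Let $f\in C_c^\infty(\mathbb R^d)$, $\mathcal E:=\mathbb E_\pi\|\nabla f\|^2$, and $F(y):=\mathbb E[f(y+\sigma Z)\mid\mathcal G]$. Let $D_j$ be the mean of $\|\nabla F(Y)\|^2$ given that the edge lies in $E_j$. Jensen's inequality and (5) give
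$$\sum_j\gamma_jD_j\le(1+o(1))\mathcal E.$$
Cauchy–Schwarz along each edge, followed by (3), gives
$$(\bar F_j-\bar F_{j-1})^2+\mathrm{Var}_jF\le(1+o(1))h^2D_j.\tag{6}$$
Let $H$ be the piecewise linear function with $H(jh)=\bar F_j$. Then $\mathbb E_\gamma(H')^2\le(1+o(1))\mathcal E$. Since $\gamma$ is 1-LSI, Holley–Stroock yields
$$\mathrm{Ent}_{\mathbb P^*}\big(H(u(Y))^2\big)\le(2+o(1))\mathcal E.\tag{7}$$

It remains to control $r:=f(X)-H(u(Y))$. If the edge lies in $E_j$ and $x_a$ is its endpoint in level $j$, then
$$r=[f(X)-F(Y)]+[F(Y)-F(x_a)]+[F(x_a)-\bar F_j]+[\bar F_j-H(u(Y))].$$
Each bracket has second moment $O(h^2)\mathcal E$ under $\mathbb P$:

- For the first, use the Gaussian Poincaré inequality and $\mathbb P(\mathcal G)\ge\frac12$.
- For the second, use Cauchy–Schwarz along the edge.
- For the third, apply (3) to the function equal to $F-\bar F_j$ on level $j$ and $0$ elsewhere, then use (6).
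- For the fourth, use (6).

Given the edge, $r$ is a function of $(t,Z)\sim\mathrm{Unif}[0,1]\otimes\mathcal N(0,I)$, which is 1-LSI. Its squared gradient in these variables is $O(h^2)(\|\nabla f(X)\|^2+H'(u(Y))^2)$. The edge is uniform among at most $N^2$ choices. The chain rule for entropy therefore gives
$$\mathrm{Ent}_{\mathbb P}(r^2)\le O(h^2)\mathcal E+\log(N^2)\,\mathbb Er^2=O(dh^2)\mathcal E=o(1)\mathcal E.$$
By (1) and the first part of (5), $\|r\|_*^2=o(1)\mathcal E$ under $\mathbb P^*$. Lemma 3 and (7) now give $\mathrm{Ent}_\pi(f^2)\le2\lambda^2\mathcal E$, for a deterministic $\lambda=1+o(1)$.

**Step 4: the oracle.** We approximate $s_{\pi_0}$ by a Lipschitz field, each value of which depends on few edges. Write $s_{\pi_0}(x)=m(x)-x/\sigma^2$, where $m(x):=\sigma^{-2}\mathbb E[Y\mid X=x]$. Then $\|m\|\le d^{12}$, and its Jacobian $\sigma^{-4}\mathrm{Cov}(Y\mid X=x)$ has norm at most $d^{24}$.

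Let $\pi_{ab}$ and $m_{ab}$ be the analogues of $\pi_0$ and $m$ for the single segment $ab$. They do not depend on the graph. The vector $m(z)$ is the mean of $m_{ab}(z)$ when an edge is drawn with probability proportional to $\pi_{ab}(z)$.

For each $z\in d^{-25}\mathbb Z^d$, independently draw $d^{28}$ such edges, and let $\hat m(z)$ be the empirical mean. Extend $\hat m$ piecewise linearly on the standard (Kuhn) triangulation of the grid, and set
$$s(x):=\hat m(x)-x/\sigma^2.$$
This field is $O(d^{38})$-Lipschitz, and $\|s-s_{\pi_0}\|\le2d^{12}$ everywhere.

By Hoeffding's inequality, each coordinate of $\hat m(z)-m(z)$ exceeds $1/d$ in size with probability at most $2e^{-d^2/2}$. There are $e^{O(d\log d)}$ grid points in $B(0,3d^7)$. So with probability $1-o(1)$, we have $\|s-s_{\pi_0}\|\le2d^{-1/2}$ throughout $B(0,2d^7)$.

On this event, split according to whether $\|Z\|\le d^4$, $d^4<\|Z\|\le d^{13}$, or $\|Z\|>d^{13}$. Using (4), (5) and $\Phi(t)=O(e^{t^2/2})$,
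$$\mathbb E_\pi\Phi(\lambda\|s-s_\pi\|)\le\mathbb E_\gamma\Phi(|W'|)+o(1)+e^{O(d^6)-d^8/4}+e^{O(d^{24})-d^{26}/4}<\varepsilon.$$
Also $\|\mathbb E_\pi x\|=o(1)$. Hence the field $\lambda s(\lambda\,\cdot)$ and the law of $X/\lambda$ under $\mathbb P^*$ form a $(d,d^{40},\varepsilon)$-instance. Since $\lambda$ is deterministic, it suffices to show that sampling $\pi$ from $s$ is hard.

**Step 5: the heights stay hidden.** A *probe* asks whether a pair $ab$ is an edge. Probes can simulate a draw at $z$: order all pairs by independent exponential clocks of rates $\pi_{ab}(z)$, and probe in that order until an edge appears. Earlier answers and draws are reused.

A query to $s$ involves $d+1$ grid points. So a sampler with at most $N^{1/6}$ queries becomes a probing algorithm that finds at most $S:=N^{1/5}$ edges on any graph. Let $a^*$ be the vertex nearest to its output, and let $B:=\{j:jh\ge K\}$. We claim that
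$$\Pr[\ell_{a^*}\in B]\ge q(B)-o(1)=\nu([K,R])-o(1).\tag{8}$$

Fix the algorithm's randomness, including the clocks, and first run it on the Erdős–Rényi graph $G(N,p)$. It makes at most $S/p$ probes in expectation. At most $2S^2$ probes join two endpoints of previously found edges, so it finds a cycle with probability at most $2S^2p=o(1)$. Thus with probability $1-o(1)$, its transcript consists of a forest $\mathcal F$ and a set $\mathcal F'$ of at most $Sd/p$ non-edges.

Fix such a transcript, which determines $a^*$. With $k_{ab}:=k(\ell_a,\ell_b)$,
$$\frac{\Pr[\text{transcript},\ \ell_{a^*}\in B]}{\Pr_{G(N,p)}[\text{transcript}]}=\mathbb E_{\ell\sim q^{\otimes N}}\Big[\mathbb I_{\ell_{a^*}\in B}\prod_{ab\in\mathcal F}k_{ab}\prod_{ab\in\mathcal F'}\frac{1-pk_{ab}}{1-p}\Big].$$
Summing out leaves with (2) shows that $\prod_{\mathcal F}k_{ab}$ is a probability density. Under it, the components of the forest are independent, and every level has law $q$.

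Condition this law on $\ell_{a^*}\in B$, which affects only one component. If $a$ and $b$ lie in different components, their levels remain independent and at least one has law $q$. So $\mathbb Ek_{ab}=1$ by (2). At most $2S^2$ pairs lie within a component. Since $\log\frac{1-pk}{1-p}\ge p(1-k)-p^2k^2$, Jensen's inequality bounds the ratio below by
$$q(B)\exp\big(-O(S^2pd)-O(Spd^3)\big)=q(B)-o(1).$$
Summing over transcripts proves (8).

Finally, let $A$ be the set of points whose nearest vertex has level in $B$. By (8), there is a realization satisfying the events of Steps 1 and 4 on which the output lies in $A$ with probability at least $\nu([K,R])-o(1)$.

On $\mathcal G$, the point $X$ is within $(\frac12+o(1))h$ of an endpoint of its edge, and at distance at least $(\frac{\sqrt3}2-o(1))h$ from every vertex off that edge. Hence $\pi(A)\le\gamma([K,R])+o(1)$. By Lemma 2, the $\mathsf{TV}$ error exceeds $\delta$. ∎

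When the deficit grows polynomially, Gaussian targets are already hard, even for exponentially small $\varepsilon$.

**Proposition 2.** *Suppose $\psi(t)\ge t^a$ for large $t$, where $a\in(0,1]$. For every $\delta<1$, $Q(d,d^{2/a},e^{-d},\delta)=\Omega(2^d)$, even for targets $\mathcal N(\mu,I)$ and 3-Lipschitz $s$.*

*Proof.* Let $R:=d^{2/a}$, and let $P$ be the projection onto $[-R,R]^d$. By volume, $B(0,R)$ contains $2^d$ points $\mu$ at pairwise distance at least $R/2$. Let $\theta(t)$ be $2-10t/R$ clipped to $[0,1]$, and define the 3-Lipschitz field
$$s_\mu(x):=Px-x+\theta(\|Px-\mu\|)(\mu-Px).$$
Its error against $\mathcal N(\mu,I)$ is at most $\|Px-\mu\|$, and vanishes when $\|Px-\mu\|\le R/10$. We have $\|x-\mu\|^2\ge\|x-Px\|^2+\|Px-\mu\|^2$. So, with $\varphi$ the standard Gaussian density and $d$ large,
$$\mathbb E\Phi(\|\Delta\|)\le e^{-(R/10)^a}\int\varphi(x-Px)\,dx\le e^{-d^2/10}(1+R)^d\le e^{-d}.$$
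The sets $A_\mu:=\{x:\|Px-\mu\|<R/5\}$ are disjoint, and $A_\mu$ has $\mathcal N(\mu,I)$-mass $1-o(1)$. Outside $A_\mu$, the field $s_\mu$ equals $Px-x$.

Run a $Q$-query algorithm on the field $Px-x$. For some $\mu$, its queries and output meet $A_\mu$ with probability at most $(Q+1)2^{-d}$. Its error on $s_\mu$ is then at least $1-o(1)-(Q+1)2^{-d}$. ∎

For impossibility we use the two Gaussians of [GTYZ26], with a different interpolating score.

**Proposition 3.** *Suppose $\psi(t)/t\to\infty$. For all $\varepsilon>0$, $\delta<\frac12$ and large $L$, no algorithm achieves error $\delta$ on all $(1,L,\varepsilon)$-instances.*

*Proof.* Let $R\ge6K$. Set $s(x):=-\min\{x,K,\frac R2-x\}$ for $x\le\frac R2$, and extend by $s(R-x)=-s(x)$. This function is 1-Lipschitz. Its error against $\mathcal N(0,1)$ is $0$ for $x\le K$, at most $x$ on $[K,\frac R3]$, and at most $x+K$ afterwards. Thus
$$\mathbb E\Phi(|\Delta|)\le\int_K^\infty e^{-\psi(x)}dx+\int_{R/3}^\infty e^{Kx+K^2/2-\psi(x+K)}dx.$$
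This is at most $\varepsilon$ once we take $K$, and then $R$, large. By symmetry the same bound holds against $\mathcal N(R,1)$. For large $R$, no output law is within $\delta$ of both. ∎

## 3 Upper Bounds

We first match Proposition 1. The analysis of [YW26] applies (1) and the LSI to the whole law of the diffusion. We apply them separately on windows of its log-density ratio, with a weight adapted to the error.

**Proposition 4.** *Suppose $\psi(t)\le\log(t\log t)+O(1)$. For every $\delta>0$ there are $\varepsilon,C>0$ such that $Q(d,L,\varepsilon,\delta)\le C\,\mathrm{poly}(d,L)$ for all $d,L$.*

*Proof.* Here $o(1)$ refers to $\varepsilon\to0$, uniformly over $d$, $L$ and the instance. Let $dX_t=s(X_t)dt+\sqrt2\,dB_t$, with $X_t\sim\rho_t$ and $\rho_0=\mathcal N(0,\frac1{2L}I)$. Set
$$\rho:=\frac1T\int_0^T\rho_t\,dt,\qquad g:=\log\frac\rho\pi,\qquad u:=\sqrt{2g_+}.$$
Since $s$ is Lipschitz, $\rho$ is bounded and has all moments, so $u$ has all moments under $\rho$. A square-integrable drift and a Gaussian start give finite time-integrated Fisher information [BKRS15, Section 7.4]. By convexity, $\mathbb E_\rho\|\nabla g\|^2<\infty$.

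**Step 1: an inequality on level sets.** For $\phi\in C_c^\infty$, the Fokker–Planck equation gives
$$\mathbb E_\rho\langle\nabla g-\Delta,\nabla\phi\rangle=\tfrac1T(\mathbb E_{\rho_0}\phi-\mathbb E_{\rho_T}\phi).$$
The flux $\rho(\nabla g-\Delta)$ lies in $L^1\cap L^2$. By cutoff and mollification, the identity extends to $\phi=\int_0^{g_+}\theta$, for bounded $\theta\ge0$ with compact support in $[0,\infty)$.

By Lemma 1 and smoothness, $\rho_0\le e^M\pi$ with $M=\mathrm{poly}(d,L)$. Markov's inequality then gives $\rho_0(g>M+y)\le e^{-y}$. Take $T=\mathrm{poly}(d,L)/\varepsilon$, drop the term $\mathbb E_{\rho_T}\phi\ge0$, and use $2\langle v-\Delta,v\rangle\ge\|v\|^2-\|\Delta\|^2$. After monotone convergence, we obtain
$$\mathbb E_\rho[\theta(g)\|\nabla g\|^2]\le\mathbb E_\rho[\theta(g)\|\Delta\|^2]+\varepsilon\quad\text{whenever }0\le\theta(y)\le6(1+y)^2\mathbb I_{y\ge0}.\tag{9}$$

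Fix $a>0$, and note that $\pi(g\le a)\ge1-e^{-a}$. Apply Poincaré to $g$ clipped to $[a,2a]$, and then (9) with $\theta(y)=e^{-y}\mathbb I_{a\le y\le2a}$. By Lemma 1,
$$\pi(g\ge2a)\le\frac{\mathbb E_\pi\|\Delta\|^2+\varepsilon}{a^2(1-e^{-a})}=o(1).\tag{10}$$

**Step 2: windows and weight.** Let $\chi_j(u):=\chi(u-j)$, where $\chi$ is a cosine arch supported on $[-1,1]$. Then $\sum_j\chi_j^2=1$ and $|\chi_j'|\le2$, using right derivatives. Let $r$ be $\|\Delta\|$ clipped to $[u/2,2u]$, and define $Z_j:=\mathbb E_\pi[\chi_j^2e^{r^2/2}]$.

At each point, either $r=u/2$ or $r\le\|\Delta\|$. Also $e^{t^2/2}=O(t\log t)\,\Phi(t)$ for $t\ge2$. So for $j\ge5$,
$$Z_j\le e^{-3(j-1)^2/8}+O(j\log j)\,\mathbb E_\pi[\chi_j^2\Phi(\|\Delta\|)].$$
Let $A:=2e^{81}$. For a large absolute integer $K$ and small $\varepsilon$, it follows that
$$\sum_{j\ge K}\frac{Z_j}{j\log j}\le\frac1{32A}.\tag{11}$$
For $u\ge K-1$, define
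$$b(u):=-3+4\sum_{j\ge K}\chi_j(u)^2\log(1+AZ_j),\qquad w(u):=u^3\exp\Big(-\int_{K-1}^u\frac{b(v)+3}v\,dv\Big).$$
Then $w'/w=-b/u$. By (11) and the choice of a large $K$, we have $|b|\le u$. Again by (11), the integral is at most $\sum_{K\le j\le u+1}8AZ_j/(j-1)\le\log u$. Hence $u^2\le w\le u^3$.

**Step 3: the tail.** Apply the LSI to $F_j:=\chi_j\sqrt w\,e^{g/2}$. Bound $\mathrm{Ent}_\pi(F_j^2)$ from below using (1) with $e^\xi=\chi_j^2e^{r^2/2}/Z_j$, omitting windows with $Z_j=0$. Summing over $j\ge K$ gives
$$\mathbb E_\rho[w\Lambda]\le\tfrac12\mathbb E_\rho[w\kappa\|\nabla g\|^2],$$
where
$$\Lambda:=\sum_{j\ge K}\chi_j^2\Big(\frac{r^2}2+\log\frac{\chi_j^2}{Z_j}\Big),\qquad\kappa:=\sum_{j\ge K}\Big(\Big(1-\frac b{u^2}\Big)\chi_j+\frac{2\chi_j'}u\Big)^2\le2.$$
Now apply (9) with $\theta(g)=w\kappa$. Replacing $\|\Delta\|$ by $r$ costs at most
$$\mathbb E_\rho\big[u^3\|\Delta\|^2\mathbb I_{\|\Delta\|>2u\ge2}\big]\le\mathbb E_\pi\big[\|\Delta\|^5e^{\|\Delta\|^2/8}\mathbb I_{\|\Delta\|\ge1}\big]=o(1),$$
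by Lemma 1. Since $\mathbb E_\rho[w\kappa r^2]$ is finite, we may subtract it:
$$\mathbb E_\rho\big[w(\Lambda-\tfrac12\kappa r^2)\big]\le o(1).\tag{12}$$

On $\{u\ge K\}$, at most two windows are active and $\sum_j\chi_j\chi_j'=0$. So $\kappa\le1+(33-2b)/u^2$ and $\sum_j\chi_j^2\log\chi_j^2\ge-\log2$. Using $r^2/u^2\in[\frac14,4]$,
$$\Lambda-\tfrac12\kappa r^2\ge(b-17)\frac{r^2}{u^2}-\sum_j\chi_j^2\log(2Z_j)\ge-80+\log\frac A2=1.$$
On $\{K-1\le u<K\}$, the integrand of (12) is bounded below by a constant, and this set has $\rho$-mass $o(1)$ by (10). The integrand vanishes for smaller $u$.

Since $w\ge2g$, we conclude that $\mathbb E_\rho[g\,\mathbb I_{u\ge K}]=o(1)$. For every fixed $a>0$, (10) then gives
$$\mathrm{KL}(\rho\|\pi)\le2a+K^2e^{K^2/2}\pi(g\ge2a)+o(1)=2a+o(1).$$
Thus $\mathrm{KL}(\rho\|\pi)=o(1)$.

**Step 4: discretization.** Assume $\delta\le1$, and fix $\varepsilon$ so that $\mathrm{KL}(\rho\|\pi)\le\delta^2/2$. The transport inequality and Lemma 1 give $\mathbb E_\rho\|s\|^2\le\mathrm{poly}(d,L)$. By Girsanov's theorem, the KL divergence of the diffusion from its interpolated Euler scheme with step $h$ is at most
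$$\frac{L^2}4\int_0^T\mathbb E\|X_t-X_{h\lfloor t/h\rfloor}\|^2dt\le L^2T\big(h^2\,\mathbb E_\rho\|s\|^2+dh\big).$$
This is at most $\delta^2/2$ for some $h=1/(C\,\mathrm{poly}(d,L))$. Output the scheme at a uniform time in $[0,T]$, using $\lceil T/h\rceil$ queries. Pinsker's inequality finishes the proof. ∎

Next we match Proposition 3, by showing that the oracle determines the target whenever the deficit is at most linear.

**Proposition 5.** *Suppose $\psi(t)\le O(t)$. For every $\delta>0$ there is $\eta>0$ such that the following holds in every dimension. If $\pi_1,\pi_2$ are log-smooth and 1-LSI, $\mathbb E_{\pi_1}\Phi(\|s-s_{\pi_1}\|)\le\eta$, and $\mathbb E_{\pi_2}\|s-s_{\pi_2}\|^2\le\eta$, then $\mathsf{TV}(\pi_1,\pi_2)\le\delta$.*

*Proof.* Suppose there is a sequence of counterexamples with $\eta\to0$. Let $\Delta_i:=s-s_{\pi_i}$ and $g:=\log(\pi_2/\pi_1)$, so that $\nabla g=\Delta_1-\Delta_2$. As in Lemma 1, $\mathbb E_{\pi_i}\|\Delta_i\|^2\to0$ for both $i$.

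**Step 1: the targets become singular.** Let $f:=\pi_2/(\pi_1+\pi_2)$ and
$$\omega:=\mathbb E_{\pi_1}f=1-\mathbb E_{\pi_2}f=\int(\pi_1+\pi_2)f(1-f).$$
Expanding the last expression and applying Poincaré,
$$\omega(1-2\omega)=\mathrm{Var}_{\pi_1}f+\mathrm{Var}_{\pi_2}f\le\int\min(\pi_1,\pi_2)\|\nabla g\|^2\to0.$$
By Cauchy–Schwarz, $1-2\omega=\frac12\int\frac{(\pi_1-\pi_2)^2}{\pi_1+\pi_2}\ge\delta^2$. So $\omega=\mathbb E_{\pi_2}(1+e^g)^{-1}\to0$. Let $u:=\sqrt{\max(2g,1)}$, let $m$ be a median of $u$ under $\pi_2$, and let $v:=u-m$. Then $m\to\infty$.

**Step 2: $v$ has a sub-Gaussian limit.** Choose $c>0$ with $\psi(t)\le ct/2$ for $t\ge1$, and let $\xi:=(\|\Delta_1\|-u-c)_+$. Where $\xi>0$,
$$\log\Phi(\|\Delta_1\|)\ge\tfrac12(u+\xi)^2\ge g+\tfrac12\xi^2.$$
Hence $\mathbb E_{\pi_2}\xi^2\le2\eta$, and
$$\|\nabla g\|\le u+c+\xi',\qquad\text{where }\xi':=\xi+\|\Delta_2\|\to0\text{ in }L^2(\pi_2).\tag{13}$$
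For each fixed $\phi\in C^1(\mathbb R)$ with compactly supported derivative, (13) implies
$$\mathbb E_{\pi_2}\|\nabla(\phi\circ v)\|^2\le\mathbb E_{\pi_2}\phi'(v)^2+o(1).$$
Since $v$ has median $0$, Poincaré applied to smooth truncations shows that $v$ is tight under $\pi_2$. Pass to a subsequence along which $v$ converges in law to some $V$. The LSI of $\pi_2$ gives $\mathrm{Ent}(\phi(V)^2)\le2\mathbb E\phi'(V)^2$ for all such $\phi$. By Herbst's argument, $V$ has all exponential moments.

**Step 3: the LSI of $\pi_1$ forbids this.** Fix $\phi\in C_c^1(\mathbb R)$ with $\mathbb E\phi(V)^2>0$. For large $m$,
$$\mathrm{Ent}_{\pi_1}(\phi(v)^2e^g)=\mathbb E_{\pi_2}[\phi^2g]+\mathrm{Ent}_{\pi_2}(\phi^2)\ge\tfrac12\mathbb E_{\pi_2}[u^2\phi^2].$$
The LSI of $\pi_1$ and (13) therefore give, with norms in $L^2(\pi_2)$,
$$\|u\phi\|\le\big\|(\phi+2\phi'/u)\nabla g\big\|\le\|u\phi+2\phi'\|+c\|\phi\|+o(1).$$
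On the support of $\phi$ we have $u=m+O(1)$. So $\|u\phi+2\phi'\|-\|u\phi\|$ converges to $2\mathbb E[\phi(V)\phi'(V)]/\sqrt{\mathbb E\phi(V)^2}$, and we obtain
$$2\mathbb E[\phi(V)\phi'(V)]+c\,\mathbb E\phi(V)^2\ge0.$$
By Step 2, we may let $\phi(x)$ approach $e^{-cx}$ through smooth cutoffs. This yields $-c\,\mathbb Ee^{-2cV}\ge0$, a contradiction. ∎

**Corollary 1.** *Suppose $\psi(t)\le O(t)$. For every $\delta>0$ there are $\varepsilon,C>0$ such that $Q(d,L,\varepsilon,\delta)\le(C\,\mathrm{poly}(d,L))^d$ for all $d,L$.*

*Proof.* Take $\eta$ from Proposition 5. By Lemma 1, choose $\varepsilon\le\eta$ so that every instance has $\mathbb E_\pi\|\Delta\|^2\le\eta/4$. Query a $\tau$-net of $B(0,R)$, pick any instance $(s',\pi')$ consistent with the answers, and output a sample from $\pi'$.

We have $\|s(x)-s'(x)\|\le2L\tau+2L(\|x\|-R)_+$. By the fourth moment bound in Lemma 1, some $R,\tau^{-1}\le C\,\mathrm{poly}(d,L)$ ensure $\mathbb E_{\pi'}\|s-s'\|^2\le\eta/4$. Then $\mathbb E_{\pi'}\|s-s_{\pi'}\|^2\le\eta$, and Proposition 5 applies to $(\pi,\pi')$. The net needs at most $(3R/\tau)^d$ points. ∎

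**Theorem 2.** *Let $\Phi$ be a gauge for which the limits*
$$\alpha_1:=\lim_{t\to\infty}\big(\psi(t)-\log(t\log t)\big),\qquad\alpha_2:=\lim_{t\to\infty}\frac{\psi(t)}t$$
*exist in $[-\infty,\infty]$. Fix $\delta\in(0,\frac12)$. Exactly one of the following holds.*

- *$\alpha_1<\infty$. There are $\varepsilon,C>0$ with $Q(d,L,\varepsilon,\delta)\le C\,\mathrm{poly}(d,L)$ for all $d,L$.*
- *$\alpha_1=\infty$ and $\alpha_2<\infty$. For every sufficiently small fixed $\varepsilon>0$, $Q(d,L,\varepsilon,\delta)$ is finite for all $d,L$, and*
$$e^{\Omega(d)}\le Q(d,d^{40},\varepsilon,\delta)\le e^{O(d\log d)}.$$
- *$\alpha_2=\infty$. For every $\varepsilon>0$, $Q(1,L,\varepsilon,\delta)=\infty$ for all large $L$.*

*Proof.* The first case is Proposition 4. The second combines Proposition 1 and Corollary 1. The third is Proposition 3. ∎

Both limits exist for every gauge given at infinity by a formula in powers, exponentials and logarithms. For example, $e^{t^2/2}/t$ is in the first case, $e^{t^2/2}/t^2$ and $e^{(t-1)^2/2}$ are in the second, and $e^{t^2/2-t\log t}$ is in the third.

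**Remark 1.** In Theorem 2, $\varepsilon$ does not depend on $d$ or $L$. Proposition 2 shows that for deficits of at least $t^a$, even $\varepsilon=e^{-d}$ does not help. The targets of Proposition 1 are not log-concave, and their smoothness is a large, unoptimized polynomial in $d$. For strongly log-concave targets the boundary of impossibility is unchanged, since Proposition 3 uses Gaussians. We do not locate the boundary of polynomial tractability for that smaller class; Propositions 2 and 4 place it between the deficits $\log(t\log t)$ and $t^a$, for every $a>0$.

## References

- [BG99] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [BKRS15] V. Bogachev, N. Krylov, M. Röckner, S. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.
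- [CCD+03] A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, D. Spielman. Exponential algorithmic speedup by a quantum walk. STOC, 2003.
- [CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- [CCSW26] D. Y. Cao, A. Y. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. ICML, 2026.
- [GOVW09] N. Grunewald, F. Otto, C. Villani, M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.
- [GR02] O. Goldreich, D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.
- [GTYZ26] A. Gu, K. Tian, H. Yang, Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004.
- [IR20] P. Ivanisvili, R. Russell. Exponential integrability for log-concave measures. arXiv:2004.09704.
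- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [XP26] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
- [YW26] K. Y. Yang, A. Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512.
- [ZS26] H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
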